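# Single facility location with disk-shaped demand regions: exact algorithms with a nearly optimal leading term

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of placing a facility in $\mathbb R^d$, $d\ge 2$, so that its total distance to $n$ disks of equal radius is minimum. For the $\ell_1$-norm, Berger, Grigoriev and Winokurow gave an exact algorithm whose running time has the leading term $dn\log^{3^d}n$. Multidimensional search gives linear time, but multiplies $n$ by a factor at least exponential in $d$. We present a randomized, always correct algorithm with expected running time $O(dn\log d)+d^{O(d)}$ on a real RAM. If the coordinates are integers that fit into a machine word, the bound is $O(dn)+d^{O(d)}$, whose leading term is optimal. For a polyhedral norm with $2m$ facets we obtain expected time $O(d^5n\log m)+m^{O(d^2\log d)}$. In fixed dimension, the term $n\log m$ is optimal for computing the minimum cost by an algebraic computation tree.

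**Keywords** Single facility location problem · Demand regions · Rectilinear norm · Polyhedral norm · Exact algorithm · Random sampling

## 1 Introduction

In location problems with demand regions, a client is a set, and serving it costs the distance from the facility to its nearest point. We study the case in which all regions are disks of a common radius $R$ in a polyhedral norm. The case $R=0$ is the 1-median problem, see Kalcsics et al. [12]. For arbitrary $R$, Berger et al. [1] use nested binary search. It takes $O((dn+d^{4.5}3^d)\log^{3^d}n)$ time under the $\ell_1$-norm, and $O((dn+d^{4.5}m^2)\log^{O(m^2)}n)$ time under a norm with $2m$ facets.

General techniques already improve these bounds. The objective is a sum of maxima of affine functions. Zemel [18] minimizes such sums in linear time in fixed dimension, using the multidimensional search of Megiddo [13]. Even with the refinements of Clarkson [2] and Dyer [7], this multiplies the number of affine functions by a factor at least exponential in $d$. Under the $\ell_1$-norm that number is itself $(2^d+1)n$. The algorithm of Cslovjecsek et al. [5] for block-structured linear programs has a multiplicative factor $2^{O(d^2)}$. The methods of Tardos [16] and Vavasis and Ye [17] are polynomial in $d$ but superlinear in $n$, and so is the strongly polynomial algorithm recently announced in [19]. For linear programs with $d$ variables, Clarkson [3] achieves the leading term $O(d^2n)$. His algorithm does not apply directly, because our problem needs additional variables for every client.

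In this paper we bring the leading term close to the size of the input. Under the $\ell_1$-norm our algorithm takes $O(dn\log d)+d^{O(d)}$ expected time, and $O(dn)+d^{O(d)}$ for word-size integer coordinates (Theorem 1). In the latter case, once $n\ge d^{Cd}$ for a suitable constant $C$, finding the best location costs as much as a constant number of evaluations of the objective. For general polyhedral norms the leading term is $O(d^5n\log m)$ (Theorem 2). Unlike the algorithm in [1], these algorithms use randomization, which affects only their running time. Their constants are large, and when $n$ is small compared with the additive term, linear programming remains preferable.

## 2 Problem definition

Given a norm $\rho$, points $x_1,\dots,x_n\in\mathbb R^d$ with $d\ge2$, and $R\ge0$, the *single facility location problem* (SFLP) asks for a minimizer of

$$f(c)=\sum_{i=1}^n f_i(c),\qquad f_i(c)=(\rho(x_i-c)-R)_+,$$

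where $(x)_+=\max\{0,x\}$. Until Sect. 4.5, $\rho$ is the $\ell_1$-norm, and the disks are called *diamonds*.

We work on a real RAM with unit-cost arithmetic and comparisons, random numbers, and the usual operations on words of at least $\log_2n$ bits. Real numbers cannot be rounded at unit cost. We use the following result of Tardos [16], in the version for real data due to Vavasis and Ye [17]; see also Dadush et al. [6].

**Fact 1** *A linear program with a rational constraint matrix, and arbitrary real objective and right-hand side, can be solved in time polynomial in the encoding length of the matrix.*

With one variable for each absolute value and one for each $f_i$, the SFLP is a linear program whose matrix has entries $0,\pm1$. It can therefore be solved in $(nd)^{O(1)}$ time. For large $n$ we apply Fact 1 only to small sets of clients.

The algorithm has two phases. The first uses sampling to find a polytope that contains an optimal location and on which almost all $f_i$ are affine. The nonzero affine terms are easy to recognize and are added up. A term that vanishes on the polytope is harder to recognize, since its diamond has $2^d$ facets. The second phase finds the optimum without testing most of these terms individually.

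## 3 An illustration in the plane

The second phase rests on an observation that is already visible for $d=2$. Let a compact convex set $T$ lie in the diamond around $x_i$, and let $p$ and $q$ be leftmost and rightmost points of $T$. If the vertical line through $x_i$ misses $T$, then $|c_1-x_{i1}|$ is affine on $T$, and $x_{i1}$ contributes only an additive constant. Suppose instead that the line passes between $p$ and $q$, at distance at least $\delta$ from both. Then the horizontal differences partly cancel at the midpoint:

$$\rho\left(x_i-\tfrac{p+q}{2}\right)\le\tfrac12\rho(x_i-p)+\tfrac12\rho(x_i-q)-\delta\le R-\delta .$$

A rough value of $x_{i1}$ now suffices to certify that the midpoint lies in the diamond.

In both cases, clients with similar coordinates can be handled together. To exploit this, we search only the inner part of the current candidate set, and we make sure that the additive constants rarely change.

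## 4 Arbitrary dimension and polyhedral norms

### 4.1 Notation and definitions

Let $\Sigma=\{-1,1\}^d$, $A=\{-1,0,1\}^d\setminus\{0\}$ and $\Delta=d!$. An *$A$-polytope* is a nonempty bounded set defined by upper bounds on functions $a^Tc$, $a\in A$. For a compact set $Z$ write $\mu_Z(a)=\max_{c\in Z}a^Tc$.

The function $f_i$ is the maximum of its *pieces* $\phi_{i,0}=0$ and $\phi_{i,\sigma}(c)=\sigma^T(c-x_i)-R$, $\sigma\in\Sigma$. We name a piece by its gradient and call it *active* where it equals $f_i$. The piece $0$ is active on the diamond around $x_i$. A piece $\sigma\in\Sigma$ is active where

$$\sigma^T(c-x_i)\ge R\quad\text{and}\quad\sigma_j(c_j-x_{ij})\ge0\ \text{ for all }j.\tag{1}$$

To break ties, define $g\in\mathbb R^d$ by $g_j=(\Delta+1)^{-j}$. Summing a geometric series gives

$$0<|g^Tu|<1\quad\text{for all }u\in\mathbb Z^d\text{ with }0<\|u\|_\infty\le\Delta.\tag{2}$$

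Let $t=\lceil n^\gamma\rceil$, where $0<\gamma\le1/20$ is an absolute constant fixed in the proof of Theorem 1. A computation is *cheap* if it takes $t^{O(1)}$ time, with an exponent independent of $\gamma$. We assume $n\ge d^{Cd}$, since otherwise Fact 1 solves the problem in $d^{O(d)}$ time. The constant $C$ is chosen after $\gamma$, so large that $t$ exceeds $\log^3n$ and each factor $d^{O(d)}$ in the analysis of the two phases.

### 4.2 Observations

The first two lemmas are variants of classical sensitivity and proximity arguments, see Cook et al. [4].

**Lemma 1** *Let $P$ be an $A$-polytope, $y\in\mathbb Z^d$, and $U$ a set of indices. For every $r\ge0$ the function*

$$(g+y)^Tc+\sum_{i\in U}(\rho(x_i-c)-r)_+\tag{3}$$

*has a unique minimizer $c(r)$ on $P$. This point remains a minimizer if $g$ is omitted, and $\|c(r)-c(r')\|_\infty\le\Delta|r-r'|$.*

*Proof* The hyperplanes $c_j=x_{ij}$ and $\sigma^T(c-x_i)=r$ cut $P$ into cells on which (3) is affine. By Cramer's rule, every edge of a cell has an integer direction $u$ with $\|u\|_\infty\le\Delta$. The slope along $u$ is $g^Tu$ plus an integer, and is nonzero by (2). Hence the minimizer is unique and is a vertex. Without $g$, the slopes of the edges leaving this vertex are integers greater than $-1$, so the vertex stays optimal.

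A vertex solves $d$ independent equations with rows in $A$, in whose right-hand sides $r$ has coefficient $0$ or $1$. Thus $c(r)$ always agrees with one of finitely many affine functions of $r$, each with derivative of $\ell_\infty$-norm at most $\Delta$. Uniqueness and compactness make $c(r)$ continuous, and the bound follows. □

Let $Q_0$ be the bounding box of the points $x_i$, and let $c^*$ minimize $f(c)+g^Tc$ on $Q_0$. Projecting a point onto $Q_0$ does not increase $f$, so $c^*$ solves the SFLP by Lemma 1.

**Lemma 2** *Let $Q\subseteq Q_0$ be an $A$-polytope containing $c^*$, and let $p\in Q$. For each $i$, let $\pi_i$ be a probability distribution on the pieces of $f_i$ active at $p$. Let $\nu$ be a nonnegative combination of the outer normals of the constraints of $Q$ tight at $p$, and put*

$$e=g+\nu+\sum_i\sum_\sigma\pi_i(\sigma)\sigma .$$

*Then the weights $\pi_i(\sigma)$ of the pieces not active at $c^*$ sum to at most $\Delta\|e\|_1$.*

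*Proof* Let $w=c^*-p$. Consider the cone of all $u$ such that $a^Tu\ge0$ whenever $a\in A$ and $a^Tw\ge0$. It is pointed, and its extreme rays have integer generators with entries of absolute value at most $(d-1)!$. Write $w$ as a positive combination of at most $d$ generators, and let $u$ be the sum of these generators. Then $\|u\|_\infty\le\Delta$, and $a^Tu$ has the same sign as $a^Tw$ for every $a\in A$. In particular, $\nu^Tu\le0$, and $-u$ is a feasible direction in $Q$ at $c^*$.

Among the pieces of $f_i$ active at $c^*$, let $\sigma_i^*$ minimize $\sigma^Tu$. Optimality in direction $-u$ gives $(g+\sum_i\sigma_i^*)^Tu\le0$. If $\sigma$ is active at $p$, then $(\sigma_i^*-\sigma)^Tw\ge0$, with strict inequality if $\sigma$ is not active at $c^*$. The vector $\sigma_i^*-\sigma$ is a nonnegative integer multiple of a vector in $A$. Hence $(\sigma_i^*-\sigma)^Tu$ is nonnegative, and at least $1$ in the strict case. The sum in question is therefore at most

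$$\sum_{i,\sigma}\pi_i(\sigma)(\sigma_i^*-\sigma)^Tu\le(\nu-e)^Tu\le\Delta\|e\|_1 .\qquad\square$$

The next lemma is the first phase. Solving a sample and then collapsing the terms whose behavior is known is the approach of Floyd and Rivest [9] to selection, and of Portnoy and Koenker [15] to regression. Call an index $i$ *idle* if $f_i$ vanishes on all of $Q$.

**Lemma 3** *A randomized procedure computes an $A$-polytope $Q\subseteq Q_0$ containing $c^*$, a vector $y\in\mathbb Z^d$ with $\|y\|_\infty\le n$, and an index set $W$, such that $f(c)-y^Tc-\sum_{i\in W}f_i(c)$ is constant on $Q$. With probability at least $1/2$, it takes $O(dn)$ time apart from cheap computations, and at most $t^{10}$ members of $W$ are not idle.*

*Proof* We maintain $Q$, a guessed piece $\sigma_i$ for each $i$, and a number $N$. An index is *bad* if its guess is not active on all of $Q$, and $N$ is meant to bound the number of bad indices. Once $\mu_Q$ is known on $A$, badness can be tested in $O(d)$ time by (1) if $\sigma_i\ne0$, and in $O(d2^d)$ time otherwise. Start with $Q=Q_0$, all $\sigma_i=0$, and $N=n$. While $N>t^{10}$, perform the following pass.

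1. Sample each index independently with probability $q=t^9/N<1/t$. Let $S$ be the set of bad sampled indices. Find a minimizer $p$ on $Q$ of
$$g^Tc+\sum_{i=1}^n\phi_{i,\sigma_i}(c)+\frac1q\sum_{i\in S}\bigl(f_i(c)-\phi_{i,\sigma_i}(c)\bigr).$$
2. Divide all indices into at most $3^{d+1}$ *classes* by the signs of the numbers $p_j-x_{ij}$ and $\rho(x_i-p)-R$. The class determines the pieces active at $p$. By linear programming, choose $\nu$ and one distribution per class so as to minimize $\|e\|_1$ in Lemma 2. Replace each $\sigma_i$ by a most probable piece. Let $k=\min\{n,\lfloor2^{d+1}\Delta\|e\|_1\rfloor\}$, which can be found by counting.
3. Sample each index independently with probability $1/t$. The region where $\sigma_i$ is active is described by at most one inequality $a^Tc\le b_{i,a}$ for each $a\in A$. For each $a$, add to $Q$ the $(k+1)$-st tightest such inequality among the sampled indices, if there are that many. Replace $N$ by $N/t$.

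A most probable piece has weight at least $2^{-d-1}$. By Lemma 2, at most $k$ of the new guesses are inactive at $c^*$. A point violating an added inequality makes $k+1$ guesses inactive, so $c^*$ always stays in $Q$. At the end, let $y$ be the sum of the nonzero guesses of the indices that are not bad, and let $W$ consist of all other indices. This proves the first assertion. Moreover, every member of $W$ that is not idle is bad.

Suppose that a pass starts with at most $N$ bad indices. Split them into *parts* by class and old guess. The classes depend only on the position of $p$ relative to $(2^d+d)n$ fixed hyperplanes. Hence only $n^{O(d)}$ sets can occur as parts. By Chernoff's bound, each such set $H$ satisfies

$$\bigl|\,|S\cap H|/q-|H|\,\bigr|\le N/t^4\tag{4}$$

except with probability $2\exp(-t/3)$. So (4) holds for all of them with probability at least $1-1/t$.

By optimality of $p$, there are a normal vector $\nu$ and subgradients $\xi_i\in\partial f_i(p)$ such that, for the old guesses,

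$$g+\nu+\sum_{i=1}^n\sigma_i+\frac1q\sum_{i\in S}(\xi_i-\sigma_i)=0 .$$

Assign to all members of a part the average of its sampled $\xi_i$, or any common subgradient if none was sampled. Put $\xi_i=\sigma_i$ if $i$ is not bad. By (4), $\|g+\nu+\sum_i\xi_i\|_1\le d^{O(d)}N/t^4$. Averaging within classes gives a feasible solution in step 2, so $k+1\le d^{O(d)}N/t^4$.

For each $a$, order the indices by $b_{i,a}$. An index that is bad after the pass precedes the $(k+1)$-st sampled index in one of these orders, or occurs in an order with at most $k$ sampled indices. The expected number of such indices is at most $3^d(k+1)t\le N/t^2$. By Markov's inequality, their number exceeds $N/t$ with probability at most $1/t$.

Finally, except with probability $O(1/t)$, we have $|S|\le2t^9$ and both samples have size at most $2n/t$. Then the linear programs are cheap and the rest of the pass takes $O(dn)$ time. There are at most $1/\gamma$ passes. □

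From now on $Q$, $y$ and $W$ are fixed, and idleness refers to this $Q$. Let $T\subseteq Q$ be a nonempty compact convex set with bounding box $\prod_j[\alpha_j,\beta_j]$, and put $\omega_j=\beta_j-\alpha_j$. Let $z$ be the average of $2d$ points of $T$, one attaining each of these bounds. The *core* of $T$ is

$$Z=\lambda z+(1-\lambda)T,\qquad\lambda=\frac1{4d}.$$

**Lemma 4** *Let $c\in Z$. Then $c_j$ is at distance at least $\omega_j/(8d^2)$ from both $\alpha_j$ and $\beta_j$. If $i$ is idle and $\delta_j=(\min\{x_{ij}-\alpha_j,\beta_j-x_{ij}\})_+$, then*

$$\rho(x_i-c)\le R-\frac1{4d^2}\sum_j\delta_j .$$

*Proof* The number $z_j$ is at distance at least $\omega_j/(2d)$ from both bounds, which gives the first claim. If a list of reals contains one entry at least $\delta$ and one at most $-\delta$, then the absolute value of their sum is at most the sum of their absolute values minus $2\delta$. Apply this in each coordinate to the differences between the $2d$ points and $x_i$. All these points lie in the diamond, so $\rho(x_i-z)\le R-\sum_j\delta_j/d$. Convexity of $\rho$ completes the proof. □

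### 4.3 Approximate minimization over a box

The second phase keeps a global set $V\subseteq W$ of indices found not to be idle, initially empty. Let $F_r$ denote function (3) with the sum taken over the current $V$. We construct a recursive procedure with the following specification.

> solve$(U,P,r)$ receives $U\subseteq W$, an $A$-polytope $P\subseteq Q$ and $r\ge R$. It adds to $V$ only members of $U$ that are not idle. It returns the minimizer $p$ of the resulting function $F_r$ on $P$, and $\rho(x_i-p)\le r$ holds for all $i\in U\setminus V$.

Fix one call, and assume that its recursive calls meet the specification. Let $G_{r'}$ denote (3) with radius $r'$ and the sum taken over $U\cup V$. This set does not change during the call. We have $F_{r'}\le G_{r'}$, and the last condition of the specification says that $F_r(p)=G_r(p)$. Thus $p$ also minimizes $G_r$ on $P$.

**Buckets and groups.** Let $L=C_0d^9$ and $K=L^2$, where $C_0$ is a large integer constant, and suppose $|U|\ge K$. For each coordinate $j$, split $U$ into $K$ *buckets* that are consecutive in the order of the $x_{ij}$ and whose sizes differ by at most one. Each bucket has at most $2|U|/K$ members.

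A bucket $b$ has an interval $[b^-,b^+]$ spanned by its values, a *length* $\ell_b=b^+-b^-$, and a *sign* $\tau_b$, initially $+1$. Geometric statements about a bucket refer to its interval. The sign $+1$ is *correct* on a set if $c_j\ge b^+$ throughout the set, and the sign $-1$ is correct if $c_j\le b^-$ throughout.

A *group* $\Gamma$ consists of the indices that share the same buckets $b_1,\dots,b_d$. Put $\bar x_\Gamma=(b_1^-,\dots,b_d^-)$, and store the members of $\Gamma$ in a max-heap with keys

$$\kappa_i=-\sum_j\tau_{b_j}(x_{ij}-b_j^-).$$

Changing the sign of a bucket, which we call a *flip*, takes $O(|U|/K)$ time: we update the keys of its members and rebuild the heaps of the groups inside it.

For a set $Z$, let $E_\Gamma$ be twice the total length of the buckets of $\Gamma$ whose signs are not correct on $Z$. Then

$$|\rho(x_i-c)-\rho(\bar x_\Gamma-c)-\kappa_i|\le E_\Gamma\qquad(i\in\Gamma,\ c\in Z).\tag{5}$$

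Indeed, a coordinate with a correct sign contributes no error, and any other coordinate contributes at most twice the length of its bucket.

**Steps.** A *step* receives an $A$-polytope $P'\subseteq P$, a nonempty polytope $Z\subseteq P'$, a number $\eta\ge0$, and a set of *exceptional* buckets. For each group $\Gamma$ that lies in no exceptional bucket, it adds to $V$ all $i\in\Gamma$ with

$$\max_{\sigma\in\Sigma}\bigl(\mu_Z(\sigma)-\sigma^T\bar x_\Gamma\bigr)+\kappa_i+E_\Gamma>R+\eta .\tag{6}$$

The first term is common to the group, so the heap lists these indices in time proportional to their number plus one. The step then returns solve$(U',\hat Z,r+2\eta)$, where $U'$ is the union of the exceptional buckets and

$$\hat Z=\{c\in P'\mid\sigma^Tc\le\mu_Z(\sigma)+\eta\ \text{ for all }\sigma\in\Sigma\}.$$

The step is *safe* if every idle $i$ in the examined groups satisfies $\max_{c\in Z}\rho(x_i-c)+2E_\Gamma\le R+\eta$.

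The first term of (6) equals $\max_{c\in Z}\rho(\bar x_\Gamma-c)$. By (5), a safe step adds no idle index to $V$. An index of an examined group that fails (6) has $\rho(x_i-c)\le R+\eta$ on $Z$, and hence $\rho(x_i-c)\le r+2\eta$ on $\hat Z$. The recursive call takes care of $U'$. Thus the returned point $p$ satisfies

$$p\text{ minimizes }F_{r+2\eta}\text{ on }\hat Z,\qquad F_{r+2\eta}(p)=G_{r+2\eta}(p).\tag{7}$$

**Procedure coarse$(I,s)$.** Here $s\ge0$, and $I=\prod_jI_j$ is a box that meets $P$. Consider each bucket longer than $2s$, and let $j$ be its coordinate. Give it the sign $+1$ if $b^+\le\min I_j$, and the sign $-1$ if $b^-\ge\max I_j$. Otherwise declare it exceptional. Perform a step with $P'=Z=P\cap I$ and $\eta=8ds$.

This step is safe, because $2E_\Gamma\le8ds$. By (7), it returns the minimizer of $G_{r+16ds}$ on $P\cap I$.

**Procedure probe$(I,s)$.** Here $s>0$. Compute $p^0=\text{coarse}(I,s)$, and put

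$$P'=\{c\in P\cap I\mid\|c-p^0\|_\infty\le16d\Delta s\},\qquad\eta=\frac{s}{64\Delta^2},\qquad r'=r+2\eta .$$

Starting with $T=P'$ and $\theta=\infty$, repeat the following *round*.

1. Compute the bounding box and the core $Z$ of $T$. Give each bucket the first of the following labels that applies, where $j$ is its coordinate:
   - *short*, if $\ell_b\le\eta/(4d)$;
   - *deep*, if $\min\{b^--\alpha_j,\beta_j-b^+\}\ge16d^2\ell_b$;
   - *left*, if $b^+\le\alpha_j+\omega_j/(100d^2)$, in which case set $\tau_b=+1$;
   - *right*, if $b^-\ge\beta_j-\omega_j/(100d^2)$, in which case set $\tau_b=-1$;
   - *exceptional*, otherwise.
2. Perform a step with $P'$, $Z$, $\eta$ and these exceptional buckets. Let $p$ be its result.
3. If $p$ minimizes $F_{r'}$ on $P'$, return $p$. Otherwise replace $\theta$ by $\min\{\theta,F_{r'}(p)\}$ and $T$ by $\{c\in P'\mid F_{r'}(c)\le\theta\}$.

We bound the number of rounds by a volume argument of the kind used for cutting plane methods, see [11].

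**Lemma 5** *All steps of probe$(I,s)$ are safe, and its result is within $\ell_\infty$-distance $s/(32\Delta)$ of the minimizer of $G_r$ on $P\cap I$. There are $O(d^2\log d)$ rounds, each with $O(d^5)$ exceptional buckets. During the rounds, no bucket is flipped more than twice.*

*Proof* *Safety and accuracy.* By Lemma 4, the signs of left and right buckets are correct on $Z$. If $i$ belongs to a deep bucket $b$ of coordinate $j$, then $\delta_j\ge16d^2\ell_b$. Hence $2E_\Gamma\le\eta+\sum_j\delta_j/(4d^2)$, and Lemma 4 gives safety. By Lemma 1, $P'$ contains the minimizer of $G_r$ on $P\cap I$. By (7), the returned point minimizes $G_{r'}$ on $P'$. By Lemma 1 again, the two points are within distance $2\eta\Delta=s/(32\Delta)$.

*Rounds.* Since $F_{r'}$ only grows and $\theta$ only decreases, the sets $T$ are nested. They all contain the minimizer of $G_{r'}$ on $P'$, because every finite $\theta$ is a value of $G_{r'}$ on $P'$. Let $D$ be the unit diamond and $T^+=T+\eta D$. Consider a round that does not return, and let $T_1$ be the next set. Put

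$$Y=\lambda z+(1-\lambda)T^+ .$$

Then $Y\subseteq Z+\eta D$, so $Y\cap P'\subseteq\hat Z$.

The set $T_1$ misses the interior of $Y$. Indeed, a common point would lie in $\hat Z$ and have $F_{r'}$-value at most $F_{r'}(p)$, so it would equal $p$ by uniqueness. Then $p$ would be a local, and hence global, minimizer of $F_{r'}$ on $P'$.

Choose a unit vector $a$ with $a^Tc\ge\mu_Y(a)$ on $T_1$. Let $\omega$ be the width of $T^+$ in direction $a$. Every $c\in T_1$ satisfies

$$\mu_{T^+}(a)-\lambda\omega\le a^Tc\le\mu_{T^+}(a)-\mu_{\eta D}(a).$$

As $T_1$ is nonempty, $\mu_{\eta D}(a)\le\lambda\omega$. Thus $T_1+\eta D$ lies in a slab of $T^+$ of thickness $2\lambda\omega=\omega/(2d)$. Let $\zeta$ be the largest $(d-1)$-volume of a section of $T^+$ orthogonal to $a$. The slab has volume at most $\omega\zeta/(2d)$. On the other hand, $T^+$ contains two cones over that section with total volume $\omega\zeta/d$. Hence the round at least halves the volume of $T^+$. This volume is initially at most $(32d\Delta s+2\eta)^d$ and is always at least $(2\eta)^d/d!$. So there are $O(d^2\log d)$ rounds.

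*Exceptional buckets.* Such a bucket is not deep; by symmetry suppose $b^--\alpha_j<16d^2\ell_b$. As it is not left, $17d^2\ell_b>\omega_j/(100d^2)$. It also has positive length, $b^+>\alpha_j$ and $b^-<\beta_j$. The buckets of one coordinate have disjoint interiors, so at most $1700d^4+2$ of them are exceptional.

*Flips.* A left bucket is not deep and satisfies $b^--\alpha_j\le\beta_j-b^+$. Hence $b^--\alpha_j<16d^2\ell_b$, and this inequality persists because the sets $T$ are nested. If the bucket later becomes right, then also $\beta_j-b^+<16d^2\ell_b$. From that round on, $\omega_j<33d^2\ell_b$ and $\beta_j<b^-+\ell_b/3$. Consequently $\alpha_j+\omega_j/(100d^2)<b^+$, and the bucket never becomes left again. The sequence right, left, right is excluded in the same way. □

### 4.4 The recursive algorithm

Procedure solve maintains a box $I$ around the minimizer. A bucket of coordinate $j$ is *live* if it has positive length and is contained in $I_j$. Each iteration guesses that the minimizer is near the median live buckets. A correct guess removes $L$ live buckets. A wrong guess costs more, but halves the number of live buckets in some coordinate.

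**Algorithm 1**

*Data:* $x_1,\dots,x_n\in\mathbb R^d$ and $R\ge0$. *Result:* a minimizer of $f$.

*Main procedure.* Compute $Q$, $y$, $W$ by Lemma 3. Set $V=\emptyset$ and return solve$(W,Q,R)$, a call of depth $0$.

*Procedure* solve$(U,P,r)$.

1. If the depth is $d$ or $|U|<K$, test all members of $U$ for idleness. Add those that are not idle to $V$, and return the minimizer of $F_r$ on $P$.
2. Build the buckets and groups of $U$. Let $I$ be a box with $P$ in its interior.
3. While at least $L$ buckets are live:
   - Let $J$ be the set of coordinates with a live bucket. For $j\in J$, let $v_j$ be the midpoint of a median live bucket. The *reach* of a live bucket of coordinate $j$ is $\max\{|b^--v_j|,|b^+-v_j|\}$.
   - Let $s$ be the $L$-th largest reach, and let $I'=\{c\in I\mid|c_j-v_j|\le s\text{ for all }j\in J\}$.
   - If $P\cap I'\ne\emptyset$, compute $p=\text{probe}(I',s)$. The iteration *succeeds* if $p$ was computed and $|p_j-v_j|\le s/2$ for all $j\in J$.
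   - Otherwise the iteration *fails*; compute $p=\text{probe}(I,s)$.
   - Replace $I$ by $\{c\in I\mid\|c-p\|_\infty\le s/(16\Delta)\}$.
4. Return coarse$(I,0)$.

**Lemma 6** *Procedure solve meets its specification. A call that passes line 1 performs $d^{O(1)}$ steps and $O(dK)$ flips, not counting its recursive calls. The index sets of its direct recursive calls have total size at most $|U|/2$.*

*Proof* Line 1 meets the specification because $P\subseteq Q$ and $r\ge R$. For the other calls we use downward induction on the depth. Let $c^\circ$ minimize $G_r$ on $P$. We show that $c^\circ$ stays in the interior of $I$.

In a successful iteration, Lemma 5 shows that the minimizer of $G_r$ on $P\cap I'$ strictly satisfies all constraints $|c_j-v_j|\le s$. By convexity it is $c^\circ$. In both kinds of iteration, therefore, $\|p-c^\circ\|_\infty\le s/(32\Delta)$, which preserves the invariant. By (7), line 4 returns $c^\circ$, this point minimizes $F_r$ on $P\cap I$, and $F_r(c^\circ)=G_r(c^\circ)$. Being interior to $I$, it minimizes $F_r$ on all of $P$. All steps are safe, so the specification holds.

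*Iterations.* After a success, $I_j\subset(v_j-s,v_j+s)$ for $j\in J$. At least $L$ buckets cease to be live, so there are at most $dK/L$ successes.

In a failure, $|c_j^\circ-v_j|>s/4$ for some $j\in J$. Otherwise $c^\circ$ would lie in $I'$ and the iteration would succeed. The new $I_j$ contains $c_j^\circ$ and has length at most $s/(8\Delta)$, so it misses $v_j$. The number of live buckets of coordinate $j$ is thus at least halved. There are at most $d(1+\log_2K)$ failures, and Lemma 5 now bounds the number of steps by $d^{O(1)}$.

*Recursive calls.* An exceptional bucket of coarse is longer than $2s$. Either it contains an endpoint of the corresponding side of the box in its interior, or it is contained in that side and is live. There are at most $2d$ buckets of the first kind. For the box $I'$ there are none of the second kind, since $I'_j$ has length at most $2s$ for $j\in J$. In the additional probe of a failure there are fewer than $L$, since their reach exceeds $s$. In line 4 there are also fewer than $L$.

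The rounds of one probe have $O(d^8)$ exceptional buckets in total. Counted with repetitions, the number of exceptional buckets of the call is therefore

$$O\left(d^9K/L+dL\log K\right).$$

This is at most $K/4$ if $C_0$ is large enough. Each bucket has at most $2|U|/K$ members, which gives the bound $|U|/2$.

*Flips.* An iteration flips each bucket at most six times, and line 4 flips it at most once. Buckets of length zero are never flipped. At the start of an iteration, every other bucket falls into one of three cases.

- It satisfies $b^+\le\min I_j$ or $b^-\ge\max I_j$. From then on it can be assigned only one sign, so it is flipped at most once more.
- It contains an endpoint of $I_j$ in its interior, or it is live with reach greater than $s$. There are at most $2d+L$ such buckets per iteration.
- It is live with reach at most $s$. Then $\ell_b\le2s$, and it can be flipped only if it is not short. This requires $\ell_b/2\le s<256d\Delta^2\ell_b$.

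A reach is at most a side length of $I$, so $s$ decreases by a factor of at least $8\Delta$ from one iteration to the next. Since $512d\Delta^2\le(8\Delta)^3$, a bucket is flipped under the third case in at most three iterations. Altogether there are $O(dK+dL\log K)=O(dK)$ flips. □

**Theorem 1** *For $d\ge2$, the single facility location problem with diamond-shaped regions can be solved exactly, by a randomized algorithm that is always correct, in expected time*

$$O(dn\log d)+d^{O(d)} .$$

*If the coordinates of the points are integers that fit into a machine word, the expected time is $O(dn)+d^{O(d)}$.*

*Proof* On $Q$, the function $G_R$ of the initial call differs from $f(c)+g^Tc$ by a constant. By Lemmas 3 and 6, Algorithm 1 returns $c^*$ for all random choices.

Suppose that the favorable event of Lemma 3 occurs, so that always $|V|\le t^{10}$. By Lemma 6, there are $d^{O(d)}$ calls and steps in total. The index sets at depth $k$ have total size at most $n/2^k$.

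Minimizing $F_{r'}$ on an $A$-polytope is a cheap linear program by Fact 1. So is maximizing a linear function on a set $T$, since its only coefficients other than $0,\pm1$ are those of $g+y$, which have $d^{O(1)}+O(\log n)$ bits. This provides the bounding boxes, the points $z$, and the values $\mu_Z(a)$ for $a\in A$. A step examines at most $K^d=d^{O(d)}$ groups and lists at most $t^{10}$ indices. Calls with $|U|<K$ are cheap as well. All these computations together take $t^{O(1)}$ time, and we fix $\gamma$ so that this is $O(n)$.

At depth $d$, an idleness test takes $O(d2^d)$ time, for a total of $O(dn)$. In any remaining call, forming the groups by radix sort, building the heaps, performing the flips and assembling the sets $U'$ take $O(d|U|)$ time. Forming the buckets by repeated median selection takes $O(d|U|\log K)=O(d|U|\log d)$ time. Summing over the depths gives $O(dn\log d)$.

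The factor $\log d$ arises only in forming the buckets. For word-size coordinates, break ties by using the keys $(x_{ij},i)$, and store $K^2$ random keys in a fusion tree [10]. On words of $w$ bits, a fusion tree with $N$ keys is built in $N^{O(1)}$ time and finds the rank of a query in $O(1+\log N/\log w)$ time. Here a query takes constant time, since $w\ge\log_2n\ge d$. We can thus distribute all keys among the gaps between the stored keys in $O(|U|)$ time. The gaps containing a bucket boundary have expected total size $O(|U|/K)$, and only these need median selection. The expected total becomes $O(dn)$.

In either case, with constant probability a run finishes within a constant multiple of the stated leading term. We restart any run that exceeds this budget. The additive term $d^{O(d)}$ accounts for the case $n<d^{Cd}$. □

The term $dn$ cannot be improved. For $R=0$ the problem consists of $d$ independent median problems, and a constant fraction of the input must be read.

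### 4.5 Polyhedral norms

Now let $\rho(x)=\max_{1\le l\le m}|h_l^Tx|$ be a norm whose unit ball has $2m$ facets, so that $m\ge d$. The vectors $h_l$ are arbitrary real vectors, and Lemmas 1 and 2 are no longer available. We instead run a nested binary search, in the spirit of [1] and [13], on a small grid, and group the clients by point location. We use the data structure of Meiser [14], as analyzed by Ezra et al. [8, Sect. 5].

**Fact 2** *For $N\ge2$ hyperplanes in $\mathbb R^d$, not necessarily in general position, one can build in expected time $N^{O(d\log d)}$ a structure of that size which maps a query point, in $O(d^4\log N)$ time, to a record determining its position relative to all the hyperplanes.*

The function $(\rho(x)-R)_+$ has $2m+1$ affine pieces. Write their pairwise differences as $a_k^Tx-e_k$ for $k=1,\dots,M$, where $M=m(2m+1)$. The order of the $k$-th pair of pieces of $f_i$ at $c$ is decided by comparing $a_k^Tc$ with the *breakpoint* $b_{ik}=a_k^Tx_i+e_k$.

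A *slab polytope* is a nonempty bounded set given by lower and upper bounds on the functions $a_k^Tc$. Linear programs over it can be solved in $m^{O(d)}$ time by enumerating vertices. Given sorted lists $S_1,\dots,S_M$, a slab polytope is a *cell* if, for every $k$, the range of $a_k^Tc$ on it has no element of $S_k$ in its interior.

**Lemma 7** *If each list has at most $K\ge2$ elements, then minimizing a convex function $\Psi:\mathbb R^d\to\mathbb R$ on a slab polytope reduces to at most $\Lambda=(m\log_2K)^{O(d)}$ minimizations on cells, with $(m\log_2K)^{O(d)}$ additional time.*

*Proof* We use induction on the dimension of the polytope; a point is a cell. Treat $k=1,\dots,M$ in turn. The minimum of $\Psi$ on the section $a_k^Tc=b$ is a convex function of $b$. Binary search finds the best element of $S_k$ in the interior of the range, if there is one, by solving $O(\log K)$ problems of lower dimension. Some minimizer lies between the two neighbors of that element, where the ends of the range also count as neighbors. Restrict the polytope to this slab.

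Afterwards, at most one element of each list is interior to its range. The corresponding hyperplanes cut the polytope into at most $(M+1)^d$ cells, which we enumerate by inserting the hyperplanes one at a time. The recursion has depth at most $d$ and branching $O(M\log K)$, which proves the bounds. □

**Theorem 2** *Under a polyhedral norm in $\mathbb R^d$, $d\ge2$, given by its $2m$ facets, the single facility location problem with disk-shaped regions can be solved exactly, together with its optimal value, in expected time*

$$O(d^5n\log m)+m^{O(d^2\log d)} .$$

*It can also be solved deterministically in $O(dm^2n\log m)+m^{O(d^2)}$ time.*

*Proof* We solve the more general problem of minimizing an affine function plus $\sum_if_i$ on a slab polytope. Initially the polytope is $\rho(c-x_1)\le2r_0$, where $r_0=\max_l\|h_l\|_1\cdot\max_i\|x_i-x_1\|_\infty$. A point outside it is farther from every $x_i$ than $x_1$ is, so the polytope contains an optimum. An instance without clients is a linear program.

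Choose $K=m^{2C_1d}$, with an integer constant $C_1$ so large that $2M/\sqrt K\le\Lambda^{-2}$. This is possible because $\log_2K\le2C_1m^2$, and hence $\Lambda\le m^{O(d\log(2C_1))}$. We may assume $\Lambda\ge2$.

Draw $K$ clients uniformly with replacement, and let $S_k$ list their $k$-th breakpoints. A *gap* is a component of $\mathbb R\setminus S_k$. With probability at least $1/2$, for every $k$ each gap contains at most $2n/\sqrt K$ of the $k$-th breakpoints. To see this, divide the range of ranks into $\sqrt K$ intervals of equal probability. A larger gap would contain an interval that no draw hits, and such an interval exists with probability at most $M\sqrt K\exp(-\sqrt K)$.

Apply Fact 2 to the at most $MK$ hyperplanes $a_k^Tx+e_k=b$ with $b\in S_k$. Group the points $x_i$ by their records. For each group, store its size, the sum of its points, and a representative. This takes $O(d^5n\log m)+m^{O(d^2\log d)}$ expected time. The group sizes and representatives determine the gap sizes, and we resample if a gap is too large.

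Now apply Lemma 7. On a cell, the range of each $a_k^Tc$ lies in the closure of a gap. Call a client *undecided* if, for some $k$, its breakpoint lies in this gap. This property depends only on its group, and at most $2Mn/\sqrt K\le n/\Lambda^2$ clients are undecided.

In any other group, every pair of pieces satisfies a weak inequality that holds for all members throughout the cell and can be read from the representative. Hence one piece is maximal for all members. Their sum is an affine function, obtained from the size and the vector sum of the group. The problem on the cell thus reduces to an instance containing only the undecided clients, which we solve recursively.

At depth $j$ there are at most $\Lambda^j$ instances, each with at most $n/\Lambda^{2j}$ clients. So there are $O(\Lambda\sqrt n)$ instances, with $O(n)$ clients in total. The expected time is

$$O(d^5n\log m)+\sqrt n\,m^{O(d^2\log d)},$$

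and the inequality $\sqrt n\,x\le n+x^2$ gives the first bound.

For the deterministic bound, let $S_k$ consist of the $K$-quantiles of the $k$-th breakpoints. Find them by selection, locate all breakpoints by binary search, and form the groups by radix sort. This takes $O(Mn(d+\log K)+MK)$ time. The number of groups is at most the number of faces of the arrangement, which is $m^{O(d^2)}$. The rest of the argument is unchanged. □

**Corollary 1** *In fixed dimension $d\ge2$, the optimal value can be computed in $O(n\log m)+m^{O(1)}$ expected time. For every norm with $2m$ facets and every $R\ge0$, an always correct randomized algorithm that computes this value from real input by arithmetic operations and comparisons needs $\Omega(n\log m)$ expected time on some input.*

*Proof* The upper bound is Theorem 2. For each facet, fix a small Euclidean ball on which $\rho$ exceeds $R$ and equals the linear function of that facet. Let $k=\lfloor n/2\rfloor$. Choose $p_1,\dots,p_k$ independently, each uniformly from a uniformly chosen ball. Take the points $\pm p_1,\dots,\pm p_k$, together with the origin if $n$ is odd. Then $f$ is convex and even, so its minimum is $f(0)=2\sum_l(\rho(p_l)-R)$.

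The $(2m)^k$ choices of balls give distinct affine functions of $(p_1,\dots,p_k)$. Fix the random choices of the algorithm. A computation path outputs a single rational function, which cannot agree with two distinct affine functions on sets of positive measure. Hence the outcomes of the comparisons almost surely determine the chosen balls. By the entropy bound, the expected number of comparisons is at least $k\log_3(2m)$. □
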